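\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed
\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\OP}{OP}
\DeclareMathOperator{\dir}{dir}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title{On a Short Proof of the Existence Criteria for Weakly Homogeneous Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of Hieu's two criteria for a weakly homogeneous optimization problem to have a nonempty and bounded solution set. If the solution set is empty or unbounded, then all sublevel sets share an asymptotic direction, and this one direction violates both criteria. No truncated problems, variational inequalities, or theorems on generalized convexity are used. The proof also shows that the criterion for pseudoconvex objective functions remains sufficient on nonconvex constraint sets. Two examples clarify the role of convexity.
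\end{abstract}

\section{Introduction}

Weakly homogeneous maps were studied by Gowda and Sossa \cite{GoSo} in connection with variational inequalities. Hieu \cite{Hieu} adapted the notion to the minimization of a function $f$ on an unbounded closed set $K$, and called the solution set of the associated asymptotic problem the \textit{kernel}. His main results, which extend his theorems for polynomials \cite{HieuPoly}, are two criteria for the solution set to be nonempty and bounded \cite[Theorems 4.1 and 4.2]{Hieu}. The first is that the kernel be trivial. The second and more substantial one is a necessary and sufficient condition on $\nabla f$ when the kernel is non-trivial, $K$ is convex, and $f$ is pseudoconvex.

The work lies in the sufficiency of the second criterion. In \cite{Hieu}, one solves truncated problems on growing balls, writes their first-order conditions, and converts these into Minty inequalities by quoting the pseudomonotonicity of $\nabla f$. A normalization argument bounds the truncated solutions, a passage to the limit produces a solution, and a second normalization argument bounds the solution set. This approach is close to Crouzeix's theory of pseudomonotone variational inequalities \cite{Cr}. The shortest alternative that we can assemble from the literature first shows that $f$ is quasiconvex, and then applies the criterion of Flores-Baz\'an, Flores-Baz\'an, and Vera in terms of the $q$-asymptotic function \cite[Theorem 4.7]{FFV}. A constrained version of that criterion is \cite[Lemma 5.1]{LTN}, and a recent extension is \cite[Theorem 12]{AL}. The proof in \cite{AL} passes from segments to rays, once for existence and once for boundedness. Both approaches rely on the convexity of $K$.

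In the present paper, sufficiency is reduced to two observations, each proved in a few lines. First, unless the solution set is nonempty and bounded, the sublevel sets have a common asymptotic direction. Second, the sublevel set of a pseudoconvex function through $x$ lies in the half-space determined by $\nabla f(x)$. The only tools are compactness and the vanishing of the gradient at an unconstrained local minimizer. Nonemptiness and boundedness are obtained together, for both criteria. Since the argument involves no segment or ray in $K$, it proves more than the original statement: \textit{sufficiency holds without convexity of $K$}.

Both observations have precedents. Asymptotic directions of nested sublevel sets are an established tool in existence theory; see Bertsekas and Tseng \cite{BT} and, for the normalization argument, Auslender and Teboulle \cite{AT}. The half-space property is classical on convex domains (see Remark~\ref{rmk:credit}). Our contribution is to show that these two facts suffice, and to remove the convexity assumption. For the easy necessity part, we keep the argument of \cite{Hieu}, put in direct form.

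Section~\ref{sec:pre} fixes the notation and proves the half-space property. The common direction is constructed in Section~\ref{sec:asym}, and the two criteria are deduced in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:pre}

The \textit{asymptotic cone} $S^{\infty}$ of a nonempty set $S\subset\R^n$ consists of all limits of sequences $y^k/t_k$ with $y^k\in S$ and $t_k\to+\infty$. We write $\dir S$ for the set of its unit vectors. These are exactly the limits of sequences $y^k/\|y^k\|$ with $y^k\in S$ and $\|y^k\|\to+\infty$, so that
$$\dir S=\bigcap_{r>0}\operatorname{cl}\big\{y/\|y\|:\ y\in S,\ \|y\|\geq r\big\}.$$
In particular, $\dir S$ is compact, and it is nonempty when $S$ is unbounded.

Let $C\subset\R^n$ be a closed cone, $K\subset C$ a closed unbounded set, and $f:C\to\R$ a continuous function. We write $\OP(K,f)$ for the problem of minimizing $f$ on $K$, and $\Sol(K,f)$ for the set of its minimizers.

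\begin{definition}[\cite{Hieu}]
One calls $f$ \textit{weakly homogeneous of degree $\alpha>0$ relative to $K$} if some continuous function $f^{\infty}:C\to\R$ satisfies $f^{\infty}(tx)=t^{\alpha}f^{\infty}(x)$ for $x\in C$, $t>0$, and
$$f(x)-f^{\infty}(x)=o(\|x\|^{\alpha})\quad\text{as } \|x\|\to+\infty,\ x\in K.$$
The \textit{kernel} of $\OP(K,f)$ is then $\K(K,f):=\Sol(K^{\infty},f^{\infty})$. It is \textit{non-trivial} if it contains a nonzero vector.
\end{definition}

A differentiable function $f$ on an open set $U\subset\R^n$ is \textit{pseudoconvex} on $U$ if, for all $x,y\in U$,
\begin{equation}\label{pc}
\langle\nabla f(x),y-x\rangle\geq 0\ \Longrightarrow\ f(y)\geq f(x).
\end{equation}
The set $U$ need not be convex, and $\nabla f$ need not be continuous.

\begin{lemma}\label{lm:half}
Let $f$ be pseudoconvex on an open set $U$. If $x,y\in U$ and $f(y)\leq f(x)$, then $\langle\nabla f(x),y-x\rangle\leq 0$.
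\end{lemma}

\begin{proof}
Otherwise, $y$ lies in the open set $\{z\in U:\langle\nabla f(x),z-x\rangle>0\}$, on which $f\geq f(x)\geq f(y)$ by \eqref{pc}. Hence $f(y)=f(x)$ and $y$ is a local minimizer, so $\nabla f(y)=0$. Applying \eqref{pc} at $y$, we get $f\geq f(y)=f(x)$ on all of $U$. Thus $\nabla f(x)=0$, which contradicts $\langle\nabla f(x),y-x\rangle>0$. \qed
\end{proof}

\begin{remark}\label{rmk:credit}
The conclusion of Lemma~\ref{lm:half} is the first-order condition of Arrow and Enthoven \cite{AE} for quasiconvexity, which is well known for pseudoconvex functions on convex sets \cite{Ma}. The use of stationary points to relate the two notions is also classical; see Crouzeix and Ferland \cite{CF}. Together with \eqref{pc}, the lemma implies the pseudomonotonicity quoted in \cite{Hieu}, but we shall apply it directly to sublevel sets.
\end{remark}

From now on, we work under the standing hypotheses of \cite{Hieu}: \textit{$C$, $K$, and $f$ are as above, and $f$ is weakly homogeneous of degree $\alpha>0$ relative to $K$.}

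\section{Properties of the Asymptotic Directions}\label{sec:asym}

We begin with two immediate consequences of the definitions, both also used in \cite{Hieu}. If $y^k\in K$, $\|y^k\|\to+\infty$, and $y^k/\|y^k\|\to v$, then
\begin{equation}\label{lim}
f^{\infty}(v)=\lim_{k\to\infty}\frac{f^{\infty}(y^k)}{\|y^k\|^{\alpha}}=\lim_{k\to\infty}\frac{f(y^k)}{\|y^k\|^{\alpha}}.
\end{equation}
So $f$ determines $f^{\infty}$ on $K^{\infty}$, and the kernel is well defined. Next, $f^{\infty}(0)=0$, and a single negative value would make $f^{\infty}$ unbounded from below on the cone $K^{\infty}$. Therefore,
\begin{equation}\label{ker}
\K(K,f)\neq\emptyset\ \Longrightarrow\ \K(K,f)=\{v\in K^{\infty}:f^{\infty}(v)\leq 0\}.
\end{equation}

For $x\in K$, consider the sublevel set
$$L(x):=\{y\in K:f(y)\leq f(x)\}.$$

\begin{proposition}\label{prop:dir}
Assume that $\K(K,f)\neq\emptyset$. If $\Sol(K,f)$ is empty or unbounded, then there is a unit vector $v\in\K(K,f)$ that belongs to $\dir L(x)$ for every $x\in K$.
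\end{proposition}

\begin{proof}
If some $L(x)$ were bounded, it would be compact, and $\Sol(K,f)=\Sol(L(x),f)$ would be nonempty and bounded. So the compact sets $\dir L(x)$, $x\in K$, are all nonempty. They are totally ordered by inclusion, because the sets $L(x)$ are. Hence they have a common point $v$, and $v\in K^{\infty}$. Since $f$ is bounded from above on $L(x)$, \eqref{lim} gives $f^{\infty}(v)\leq0$. By \eqref{ker}, $v\in\K(K,f)$. \qed
\end{proof}

\section{Nonemptiness and Boundedness of Solution Sets}\label{sec:main}

The first criterion is now immediate.

\begin{theorem}\label{thm:trivial}
If $\K(K,f)=\{0\}$, then $\OP(K,f)$ has a nonempty and bounded solution set.
\end{theorem}

\begin{proof}
The kernel is nonempty and contains no unit vector. By Proposition~\ref{prop:dir}, $\Sol(K,f)$ can be neither empty nor unbounded. \qed
\end{proof}

The second criterion, \cite[Theorem 4.2]{Hieu}, is the case of the next theorem in which $K$ is convex and the kernel is non-trivial.

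\begin{theorem}\label{thm:main}
Assume that $\K(K,f)\neq\emptyset$ and that $f$ is pseudoconvex on an open set $U\supset K$. Consider the statements:
\begin{description}
\item[\rm(a)] Every nonzero $v\in\K(K,f)$ satisfies $\langle\nabla f(x),v\rangle>0$ for some $x\in K$;
\item[\rm(b)] $\Sol(K,f)$ is nonempty and bounded.
\end{description}
Then {\rm(a)} implies {\rm(b)}. If $K$ is convex, the two statements are equivalent.
\end{theorem}

\begin{proof}
$\rm(a)\Rightarrow(b)$ Suppose that (b) fails, and take the unit vector $v\in\K(K,f)$ of Proposition~\ref{prop:dir}. Given $x\in K$, choose $y^k\in L(x)$ with $\|y^k\|\to+\infty$ and $y^k/\|y^k\|\to v$. By Lemma~\ref{lm:half},
$$\langle\nabla f(x),v\rangle=\lim_{k\to\infty}\frac{\langle\nabla f(x),y^k-x\rangle}{\|y^k\|}\leq 0.$$
Since $v$ does not depend on $x$, (a) fails.

$\rm(b)\Rightarrow(a)$ Let $K$ be convex, $\bar x\in\Sol(K,f)$, and $v\in\K(K,f)\setminus\{0\}$. Write $v=\lim y^k/t_k$ with $y^k\in K$ and $t_k\to+\infty$. For each $t>0$, the point $\bar x+tv$ is the limit of $(1-t/t_k)\bar x+(t/t_k)y^k$, so it lies in $K$. As $\Sol(K,f)$ is bounded, we can choose $t>0$ such that $x:=\bar x+tv$ is not a solution. Then $f(\bar x)<f(x)$, and \eqref{pc} gives $\langle\nabla f(x),-tv\rangle<0$, that is, $\langle\nabla f(x),v\rangle>0$. \qed
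\end{proof}

In the following example, Theorem~\ref{thm:main} applies to a nonconvex set, although its conclusion fails on the convex hull of that set.

\begin{example}
Let $C=U=\R^2$, let $K$ be the union of the two nonnegative coordinate half-axes, and put
$$f(x_1,x_2):=(x_1-x_2)^2+\max\{x_1-x_2,0\}^4.$$
This function is differentiable and convex, hence pseudoconvex. Here $K^{\infty}=K$, $\alpha=4$, and $f^{\infty}(x_1,x_2)=\max\{x_1-x_2,0\}^4$, so $\K(K,f)=\{(0,s):s\geq0\}$. Since $\nabla f(0,1)=(-2,2)$, statement (a) holds, and therefore so does (b). In fact, $\Sol(K,f)=\{(0,0)\}$. On the convex hull $\R^2_+$ of $K$, however, the minimizers of $f$ form the unbounded set $\{(s,s):s\geq0\}$.
\end{example}

The last example shows that convexity cannot be dropped from the converse implication.

\begin{example}
Let $C=U=\R^2$, $K:=\{(t,t^2):t\geq0\}$, and $f(x_1,x_2):=x_1$, so that $\alpha=1$ and $f^{\infty}=f$. Then $\Sol(K,f)=\{(0,0)\}$, and (b) holds. But $\K(K,f)=K^{\infty}=\{(0,s):s\geq0\}$ is orthogonal to the constant gradient $(1,0)$, so (a) fails.
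\end{example}

\begin{thebibliography}{99}

\bibitem{AL} Alizadeh, M.H., Lara, F.: Existence results and KKT optimality conditions for generalized quasiconvex functions. arXiv:2602.12455 (2026)

\bibitem{AE} Arrow, K.J., Enthoven, A.C.: Quasi-concave programming. Econometrica \textbf{29}, 779--800 (1961)

\bibitem{AT} Auslender, A., Teboulle, M.: Asymptotic Cones and Functions in Optimization and Variational Inequalities. Springer, New York (2003)

\bibitem{BT} Bertsekas, D.P., Tseng, P.: Set intersection theorems and existence of optimal solutions. Math. Program. \textbf{110}, 287--314 (2007)

\bibitem{Cr} Crouzeix, J.-P.: Pseudomonotone variational inequality problems: existence of solutions. Math. Program. \textbf{78}, 305--314 (1997)

\bibitem{CF} Crouzeix, J.-P., Ferland, J.A.: Criteria for quasi-convexity and pseudo-convexity: relationships and comparisons. Math. Program. \textbf{23}, 193--205 (1982)

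\bibitem{FFV} Flores-Baz\'an, F., Flores-Baz\'an, F., Vera, C.: Maximizing and minimizing quasiconvex functions: related properties, existence and optimality conditions via radial epiderivatives. J. Global Optim. \textbf{63}, 99--123 (2015)

\bibitem{GoSo} Gowda, M.S., Sossa, D.: Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones. Math. Program. \textbf{177}, 149--171 (2019)

\bibitem{Hieu} Hieu, V.T.: On the nonemptiness and boundedness of solution sets of weakly homogeneous optimization problems. Set-Valued Var. Anal. \textbf{30} (2022). arXiv:2001.09436

\bibitem{HieuPoly} Hieu, V.T.: On the solution existence and stability of polynomial optimization problems. Optim. Lett. \textbf{16} (2022). arXiv:1808.06100

\bibitem{LTN} Lara, F., Tuyen, N.V., Nghi, T.V.: Weak sharp minima at infinity and solution stability in mathematical programming via asymptotic analysis. arXiv:2410.04695 (2024)

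\bibitem{Ma} Mangasarian, O.L.: Pseudo-convex functions. J. SIAM Control Ser. A \textbf{3}, 281--290 (1965)

\end{thebibliography}

\end{document}
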